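# The Unlabeled Sample Cost of Optimal Multi-View Weighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu and Foster showed that three views of a $k$ dimensional hidden state can be merged into $k$ features with no loss for linear prediction, provided their covariance is known. We determine how many unlabeled samples this takes when the views are ill conditioned, as square random loadings are. For the spectrum of a square Gaussian matrix, the minimax excess loss with $n$ samples and $k+j$ features is of order
$$\min\Big\{1,\ \frac{k^2}{n(j+1)}\Big\},$$
for $j$ up to a constant fraction of $k$. Thus $k$ features cost order $k^2$ samples, and spare features reduce the cost in inverse proportion. We obtain the corresponding rate for all polynomial spectra with exponent above $1/2$, and attain it with a spectral algorithm. With Gaussian loadings, the algorithm of Lu and Foster needs at least order $k^4$ samples.

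## 1 Introduction

Suppose several views of the data are independent given a $k$ dimensional hidden state. With two views, canonical correlation analysis (CCA) gives $2k$ features that predict as well as all the data [2]. With three views, Lu and Foster [1] reduce this to $k$ features by weighting the views. Their result concerns the population covariance. In their simulations $k=10$, yet about 20000 unlabeled samples are needed to approach the optimal loss. We ask how much of this cost is unavoidable. Its source is visible in one dimension.

**Example 1.** Let three views be $aH$, $H/a$ and $wH$, each observed in noise of unknown variance, with $w$ small. The best weighting depends on $a$, which is revealed only by covariances of size $w$. Finding one good feature therefore takes about $w^{-2}$ samples. If two features are allowed, we can keep the first two views and avoid learning $a$.

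The $l$th smallest singular value of a normalized $k\times k$ Gaussian matrix is about $l/k$. A view with random loadings therefore contains Example 1 at every strength from $1/k$ to $1$. For such views we obtain the following sample sizes for a small constant loss.

| Method | Features | Unlabeled samples |
|---|---|---|
| Algorithm of [1] | $k$ | $\Omega(k^4)$ |
| Minimax optimal | $k$ | $\Theta(k^2)$ |
| Minimax optimal | $k+j$ | $\Theta(k^2/(j+1))$ |

The closest finite sample theory is the three view method of moments [3], whose bounds are polynomial in the inverse of the least singular value. Perturbation arguments of that kind need the sampling error $\sqrt{k/n}$ to be below this singular value, which here means $n\gtrsim k^3$. Our algorithm works when the error is $\sqrt k$ times larger.

Multi-channel factor analysis has an identifiability theory and fixed dimension asymptotics [4]. Heteroskedastic PCA [5, 6] has sharp rates for diagonal noise and an incoherent signal. In our problem the noise within each view is an unknown full matrix, and the difficulty comes from the separate views even though their concatenation is well conditioned. The minimax rates of [7] concern a different target, the subspace shared by several noisy low rank data matrices. We know of no earlier rate for the weighting problem of [1].

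Section 2 sets up the model and studies a pair of views. Section 3 proves the lower bound and gives the matching algorithm. Section 4 treats the model of the simulations in [1], and Section 5 concludes.

## 2 Preliminary

### 2.1 Model Set Up

As in Section 3 of [1], each view has dimension $k$. Let
$$X^i=M_iH+\xi^i\qquad(i=1,2,3),$$
where $H\sim N(0,I_k)$ and the $\xi^i\sim N(0,\Psi_i)$ are independent. Both $M_i$ and $\Psi_i$ are unknown. Write $X=(X^1;X^2;X^3)$, $M=(M_1;M_2;M_3)$, $S=\operatorname{col}M$ and $\Sigma=\operatorname{Cov}X$. We observe $n$ independent copies of $X$.

The operator norm is $\|\cdot\|$, the orthogonal projection on $V$ is $P_V$, and $s_l(A)$ is the $l$th **smallest** singular value of $A$. Fix $\gamma>1/2$ and put $\omega_l=(l/k)^\gamma$. The class $\mathcal P(\kappa,\gamma)$ consists of the models satisfying three assumptions.

**Assumption 1 (Scale).** $\|M_i\|\le\kappa$ and $\kappa^{-1}I\preceq\Psi_i\preceq\kappa I$.

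**Assumption 2 (Spectrum).** $s_l(M_i)\ge\omega_l/\kappa$ for all $i,l$.

**Assumption 3 (General Position).** If $g_1+g_2+g_3=0$, then $\sum_i\|M_ig_i\|^2\ge\kappa^{-2}\sum_i\|g_i\|^2$.

The last assumption says that the weak directions of the three views are linearly independent in a quantitative sense. Section 4 verifies all three for Gaussian loadings, with $\gamma=1$. Positive constants $c,C$ depend only on $\kappa,\gamma$ and may change from line to line.

A target is $Y=\beta^TH$ plus independent centered noise. For a subspace $U\subset\mathbb R^{3k}$ of features, define
$$\operatorname{Loss}(U)=\sup_{\|\beta\|\le1}\Big[\min_{u\in U}\mathbb E(Y-u^TX)^2-\min_{u\in\mathbb R^{3k}}\mathbb E(Y-u^TX)^2\Big]\le 1 .$$
The bracket equals $\operatorname{dist}^2(\Sigma^{-1/2}M\beta,\Sigma^{1/2}U)$. Since $cI\preceq\Sigma\preceq CI$,
$$\operatorname{Loss}(U)\asymp\|P_{(\Sigma U)^\perp}M\|^2.\tag{1}$$

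Put $\tau=\sqrt{k/n}$. For $n\ge Ck$, the standard Gaussian covariance bound (see [11]) gives
$$\|\hat\Sigma-\Sigma\|\le C\tau\quad\text{with probability at least }0.99.\tag{2}$$

### 2.2 The Geometry of Two Views

For a pair $p\in\{12,13,23\}$, let $X^p$, $M_p$ and $x_p$ denote the two corresponding blocks, stacked. Put $S_p=\operatorname{col}M_p$ and $K_p=S_p^\perp\subset\mathbb R^{2k}$. The space $K_p$ consists of the directions uncorrelated with $H$, which [1] finds by CCA.

We write formulas for $p=12$; the other pairs follow by relabeling. Two matrices can be read from $\Sigma$:
$$\Gamma=\begin{pmatrix}\Sigma_{13}\\ \Sigma_{23}\end{pmatrix}=M_pM_3^T,\qquad \Omega=\begin{pmatrix}0&\Sigma_{12}\\-\Sigma_{21}&0\end{pmatrix}.$$
CCA finds $K_p$ as the kernel of $\Gamma^T$. Parts (c) and (d) below show that $\Omega$ carries further information.

**Lemma 1.**

(a) $s_1(M_p)\ge c$.

(b) $\operatorname{dist}(x,S)\le C\max_p\operatorname{dist}(x_p,S_p)$ for all $x\in\mathbb R^{3k}$.

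(c) $a^T\Omega b=0$ for all $a,b\in K_p$.

(d) There is $c_0=c_0(\kappa)>0$ with $\|P_{K_p}\Omega x\|+\|\Gamma^Tx\|\ge c_0\|x\|$ for all $x\in S_p$.

*Proof.* (a) Apply Assumption 3 to $(h,-h,0)$.

(b) Let $d$ be the maximum, and choose $h_p$ with $\|x_p-M_ph_p\|\le d$. The vectors $g_1=h_{12}-h_{13}$, $g_2=h_{23}-h_{12}$ and $g_3=h_{13}-h_{23}$ sum to zero, and $\|M_ig_i\|\le2d$. Hence $\|g_i\|\le Cd$ and $\|x-Mh_{12}\|\le Cd$.

(c) Substitute $M_2^Ta_2=-M_1^Ta_1$ and $M_2^Tb_2=-M_1^Tb_1$ in $a_1^TM_1M_2^Tb_2-a_2^TM_2M_1^Tb_1$.

(d) For some $h$,
$$P_{K_p}\Omega x=\Omega x-M_ph=(M_1g_1;\,-M_2g_2),$$
where $g_1=M_2^Tx_2-h$ and $g_2=M_1^Tx_1+h$. Put $g_3=-M_p^Tx$. Then $\sum g_i=0$ and $M_3g_3=-\Gamma^Tx$. Also $\|g_3\|\ge c\|x\|$ by (a). Apply Assumption 3. ∎

We next construct a map that turns $S_p$ into $K_p$. It can be computed accurately even when neither subspace can. Given $\hat\Sigma$, form $\hat\Gamma$ and $\hat\Omega$, and define:

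- $U_0$: the left singular vectors of $\hat\Gamma$ with singular value at least $c_0/4$. Let $m$ be their number.
- $\tilde\Omega$: a best rank $2(k-m)$ approximation of $(I-U_0U_0^T)\hat\Omega(I-U_0U_0^T)$.
- $U_1$: an orthonormal basis of $(\operatorname{col}U_0+\operatorname{col}\tilde\Omega)^\perp$.

With $+$ denoting the pseudoinverse, set
$$J=\tilde\Omega^++U_1U_0^T.\tag{3}$$

**Lemma 2.** If $\|\hat\Sigma-\Sigma\|\le\eta\le c$, then $J$ is well defined and
$$\|J\|\le C,\qquad\|P_{S_p}JM_p\|\le C\eta,\qquad s_1(P_{K_p}JM_p)\ge c.$$

*Proof.* Since $P_{K_p}\Gamma=0$, we have $\|P_{K_p}U_0\|\le C\eta$. Hence $S_0=P_{S_p}\operatorname{col}U_0$ has dimension $m$, and $\|P_{S_0}-U_0U_0^T\|\le C\eta$. Let $S_1$ be the orthogonal complement of $S_0$ in $S_p$.

A unit vector $x\in S_1$ has $\|\Gamma^Tx\|\le c_0/4+C\eta\le c_0/2$. By Lemma 1(d), the map $D=P_{K_p}\Omega|_{S_1}$ has all singular values at least $c_0/2$. Let $K_1$ be its range, and let $K_0$ be the orthogonal complement of $K_1$ in $K_p$. Then $\dim K_0=m$.

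Put $\Omega'=(I-P_{S_0})\Omega(I-P_{S_0})$. By skew symmetry and Lemma 1(c), $\Omega'$ vanishes on $S_0\oplus K_0$. On $S_1\oplus K_1$ it has the form
$$\begin{pmatrix}*&-D^T\\ D&0\end{pmatrix}.$$
So $\Omega'$ has rank $2(k-m)$ and $\|\Omega'^+\|\le C$. Moreover $\Omega'^+$ maps $S_1$ onto $K_1$ by $-D^{-T}$.

We have $\|\tilde\Omega-\Omega'\|\le C\eta$, so the two matrices have equal rank and $\|\tilde\Omega^+\|\le C$. For matrices of equal rank, Wedin's inequality [12] gives $\|A^+-B^+\|\le2\|A^+\|\|B^+\|\|A-B\|$. Thus $\|\tilde\Omega^+-\Omega'^+\|\le C\eta$, and the projections on the two ranges are also within $C\eta$.

Since $\operatorname{col}\tilde\Omega\perp\operatorname{col}U_0$, the matrix $U_1$ has $m$ columns and $\|U_1U_1^T-P_{K_0}\|\le C\eta$. For a unit vector $x=x_0+x_1\in S_0\oplus S_1$ we obtain
$$Jx=\Omega'^+x_1+P_{K_0}U_1U_0^Tx_0+O(\eta).$$
The first term lies in $K_1$ and has norm at least $c\|x_1\|$. The second lies in $K_0$ and has norm at least $(1-C\eta)\|x_0\|$. Lemma 1(a) finishes the proof. ∎

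## 3 Optimal Weighting from Finite Samples

For $0\le j<k$, put
$$\varepsilon_j=\frac{j+1}{n\,\omega_{j+1}^2}=\frac{k^{2\gamma}}{n\,(j+1)^{2\gamma-1}}.$$
Note that $\varepsilon_j\ge\tau^2$.

**Theorem 1 (Lower bound).** Take any model in $\mathcal P(\kappa,\gamma)$ with $s_l(M_3)\le\kappa\omega_l$ for all $l$, and let $j+1\le ck$. There is a finite family of models in $\mathcal P(2\kappa,\gamma)$, with parameters within $C\min(1,\varepsilon_j)^{1/2}$ of the given ones in operator norm, such that the following holds. Every estimator $U$ with $\dim U\le k+j$ satisfies, under some member of the family,
$$\operatorname{Loss}(U)\ge c\min(1,\varepsilon_j)$$
with probability at least $0.9$.

**Theorem 2 (Upper bound).** For every model in $\mathcal P(\kappa,\gamma)$ and every $0\le j<k$, the algorithm in Table 1 returns $U$ with $\dim U\le k+j$, and
$$\operatorname{Loss}(U)\le C\min(1,\varepsilon_j)$$
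with probability at least $0.9$.

The model $M_1=M_2=\Psi_i=I$, $M_3=\operatorname{diag}(\omega_l)$ lies in $\mathcal P(2,\gamma)$. So $\min(1,\varepsilon_j)$ is the minimax rate over $\mathcal P(\kappa,\gamma)$ whenever $\kappa\ge4$ and $j+1\le ck$.

### 3.1 The Lower Bound

We place a matrix version of Example 1 in the weak directions of the third view.

*Proof of Theorem 1.* **A packing.** There is an absolute $a>0$ with the following property. For all large $l$ there are at least $e^{al^2}$ symmetric $l\times l$ matrices of norm at most 1, any two of which differ by a matrix with at least $al$ singular values above $a$.

To see this, note that at least half of the symmetric sign matrices have norm at most $C\sqrt l$. The greedy Gilbert–Varshamov argument selects $e^{cl^2}$ of these at pairwise Hamming distance at least $l^2/8$. After division by $C\sqrt l$, the differences have norm at most 2 and squared Frobenius norm at least $cl$. This gives the property.

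**The family.** Take $l=C_1(j+1)\le k$, where $C_1\ge1/a$ is a large integer. Let $V$ be the $k\times l$ matrix of the $l$ weakest right singular vectors of $M_3$, so that $\|M_3V\|\le\kappa\omega_l$. Put $t=c_1\min(1,\varepsilon_j)^{1/2}$. For each $B$ in the packing define
$$T_B=I+tVBV^T,\qquad M^B=(M_1T_B;\ M_2T_B^{-1};\ M_3),$$
and $\Psi_i^B=\Sigma_{ii}-M_i^B(M_i^B)^T$. For small $c_1$ these models lie in $\mathcal P(2\kappa,\gamma)$, within $Ct$ of the given one.

The covariance $\Sigma^B$ differs from $\Sigma$ only in the blocks $13$ and $23$ and their transposes. The differences are $M_1(T_B-I)M_3^T$ and $M_2(T_B^{-1}-I)M_3^T$. Therefore
$$\|\Sigma^B-\Sigma\|\le Ct\omega_l,\qquad\|\Sigma^B-\Sigma\|_F^2\le Ct^2l\omega_l^2.\tag{4}$$
The Kullback–Leibler divergence of the $n$ samples from the given model is at most $Cnt^2l\omega_l^2\le Cc_1^2l^2$. For $C_1$ large and then $c_1$ small, Fano's inequality shows that every rule for identifying $B$ errs with probability at least $0.9$ for some $B$.

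It remains to show that one subspace cannot have loss below $ct^2$ under two members $B\ne B'$. An estimator then gives an identification rule, and the theorem follows.

**Separation.** Put $\Delta=T_{B'}-T_B$. Choose a $(j+1)$ dimensional subspace $E$ on which $\|\Delta h\|\ge at\|h\|$. For a unit vector $h'\in E$, let $M^Bh$ be the point of $S^B=\operatorname{col}M^B$ nearest to $M^{B'}h'$. The distance is $O(t)$ and $s_1(M^B)\ge c$, so $d=h'-h=O(t)$. Hence
$$M^{B'}h'-M^Bh=\big(M_1(d+\Delta h');\ M_2(d-\Delta h');\ M_3d\big)+O(t^2).$$
Assumption 3, applied to $(d+\Delta h',\,d-\Delta h',\,-2d)$, gives for small $c_1$
$$\operatorname{dist}(M^{B'}h',S^B)\ge c\|\Delta h'\|-Ct^2\ge ct.\tag{5}$$

Suppose $\dim U\le k+j$ and $U$ has loss at most $\eta^2$ under both models, where $\eta\le t$. Put $F=\Sigma^BU$. By (1) and (4), all unit vectors of $S^B$ and $S^{B'}$ are within $\eta'=C(\eta+t\omega_l)\le1/2$ of $F$.

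So $P_FS^B$ has dimension $k$, and its orthogonal complement in $F$ has dimension at most $j$. Some unit $h'\in E$ makes $M^{B'}h'$ orthogonal to that complement. This vector is within $C\eta'$ of $P_FS^B$, and hence within $C\eta'$ of $S^B$. By (5),
$$ct\le C(\eta+t\omega_l).$$
When $(j+1)/k$ is small enough, so is $\omega_l$, and we get $\eta\ge c't$. ∎

### 3.2 An Algorithm That Attains the Bound

The idea is to replace the tall matrix $\Gamma$ by the square matrix $[\Gamma,J\Gamma]$. Without noise, its two halves span $S_p$ and $K_p$, and so do the two halves of its orthogonal polar factor. The derivative of the polar factor of a square matrix involves $1/(s_a+s_b)$, whereas the column space of a tall matrix involves $1/s_b$ (see [8]). Squaring up the matrix thus confines large errors to pairs of weak directions.

This derivative is only motivation, since our noise exceeds the small singular values. For the proof we use resolvents. For a real square matrix $A$ and $u,s>0$, define
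$$\mathcal H(A)=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad G_u(A)=(\mathcal H(A)-iu)^{-1},$$
$$\phi_s(A)=\int_s^\infty A(A^TA+u^2)^{-1}\,du.$$
The integrand is the upper right block of $G_u(A)$. The map $\phi_s$ replaces each singular value $x$ by $\arctan(x/s)$, so it is a smoothed multiple of the polar factor.

The next lemma applies the variational method of [10, 11] to a stochastic integral.

**Lemma 3.** Let $Z_t$ be a matrix of independent Brownian motions. Let $A_t,B_t$ be real predictable matrices with operator norms at most 1 and squared Frobenius norms at most $4b$. Then $N=\int_0^1A_t\,dZ_t\,B_t$ satisfies $\|N\|\le15\sqrt b$ with probability at least $1-e^{-b}$.

*Proof.* For fixed vectors $\theta,\theta'$, put
$$f(\theta,\theta')=\sqrt b\,\theta^TN\theta'-\frac b2\int_0^1\|A_t^T\theta\|^2\|B_t\theta'\|^2dt.$$
The exponential martingale gives $\mathbb Ee^f\le1$. Let $\mu$ be the law of two independent $N(0,I/b)$ vectors. By Markov's inequality, $\log\int e^fd\mu\le b$ with probability at least $1-e^{-b}$.

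For unit vectors $x,y$, let $\nu$ be $\mu$ shifted by $(x,y)$, so that $\mathrm{KL}(\nu\|\mu)=b$. On the event above, for all $x,y$ at once,
$$\int f\,d\nu\le\mathrm{KL}(\nu\|\mu)+\log\int e^fd\mu\le2b.$$
Under $\nu$, the two squared norms in $f$ are independent, and each has mean at most 5. Hence $\sqrt b\,x^TNy\le2b+25b/2$. ∎

We now add the noise gradually and follow the resolvent by Itô's formula, a device familiar from random matrix theory (for example [9]).

**Lemma 4.** Let $\hat A=A+\sigma\sum_{q=1}^2L_qZR_q$, where $Z$ has independent standard normal entries and $\|L_q\|,\|R_q\|\le1$. Suppose $g\ge\max(\|G_u(A)\|_F^2,u^{-2})$. With probability at least $1-C\sigma^2g-8e^{-u^2g}$,
$$\sup_{v\ge u}\|G_v(\hat A)-G_v(A)\|\le C\sigma\sqrt g/u.$$

*Proof.* We may assume that $\sigma^2g$ is below a small absolute constant, since otherwise the claim is empty. Replace $Z$ by a Brownian motion $Z_t$, $0\le t\le1$, and write $\mathcal H_t,G_t$ for the resulting matrices. With $a_q=(L_q;0)$ and $b_q=[0,R_q]$,
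$$d\mathcal H=\sigma\sum_q\big(a_q\,dZ\,b_q+b_q^T\,dZ^Ta_q^T\big),$$
$$dG=-G\,d\mathcal H\,G+G\,(d\mathcal H\,G\,d\mathcal H)\,G.$$
Stop the process when $\|G_t\|_F$ first reaches $2\sqrt g$. At all times $\|G_t\|\le1/u$.

*Drift.* The Itô rules are $dZ\,B\,dZ^T=\operatorname{tr}(B)I\,dt$ and $dZ\,B\,dZ=B^Tdt$, and likewise with $Z^T$ in place of $Z$. In $d\mathcal H\,G\,d\mathcal H$, the trace terms involve only the diagonal blocks of $G$. These blocks are $iu(A_tA_t^T+u^2)^{-1}$ and $iu(A_t^TA_t+u^2)^{-1}$, and each has nuclear norm $u\|G\|_F^2/2\le2ug$. The other terms are bounded by $\|G\|\le1/u\le ug$.

Thus $\|d\mathcal H\,G\,d\mathcal H\|\le C\sigma^2ug\,dt$. The accumulated drift has operator norm at most $C\sigma^2g/u$, and Frobenius norm at most $C\sigma^2g^{3/2}\le\sqrt g/2$.

*Stopping.* By the Itô isometry, the stopped martingale part has expected squared Frobenius norm at most $C\sigma^2g^2$. If the process stops by time 1, this part has Frobenius norm at least $\sqrt g/2$. That event has probability at most $C\sigma^2g$.

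*Martingale.* Since $G=G^T$, the martingale part is $-\sigma\sum_q\int Ga_q\,dZ\,b_qG$ plus its transpose. Separating real and imaginary parts gives eight real integrals. After multiplication by $u^2$, each stopped integral satisfies Lemma 3 with $b=u^2g$. So the martingale part has norm at most $C\sigma\sqrt g/u$, except with probability $8e^{-u^2g}$.

This proves the bound at $v=u$. For larger $v$, use the identity
$$G_v(\hat A)-G_v(A)=G_v(\hat A)\big(\mathcal H(A)-\mathcal H(\hat A)\big)G_v(A).$$
Each $G_v$ equals $G_u$ times a contraction that commutes with it. Hence the norm of the difference does not increase with $v$. ∎

The algorithm is the following. It returns $\{0\}$ if any step is undefined.

| | **Algorithm: Weighting Three Views by a Polar Factor** |
|---|---|
| Step 1 | Split the sample in halves, with covariances $\hat\Sigma$ and $\hat\Sigma'$. Set $r=\lfloor j/3\rfloor$ and $s=\omega_{r+1}$. |
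| Step 2 | For each pair $p$, compute $J$ from $\hat\Sigma$ by (3), and read $\hat\Gamma'$ from $\hat\Sigma'$. |
| Step 3 | Take the last $k$ columns of $\phi_s([\hat\Gamma',J\hat\Gamma'])$. Let $B_p$ be their top $k-r$ left singular vectors. |
| Step 4 | Pad each $B_p$ with zeros in the missing view. Let $N$ be the top $2k-3r$ left singular vectors of $[B_{12},B_{13},B_{23}]$. |
| Step 5 | Return $U=\hat\Sigma^{-1}(\operatorname{col}N)^\perp$. |

*Table 1: Finding at most $k+j$ features, given $\kappa$ and $\gamma$.*

*Proof of Theorem 2.* The output has dimension at most $k+3r\le k+j$. Since the loss is at most 1, we may assume that $\varepsilon_j$, and hence $\tau$, is below a small constant. Both halves of the sample satisfy (2) with probability at least $0.98$.

**Separating the noise.** Fix $p=12$. Let $\mathbf X^p,\mathbf X^3$ be the data matrices of the second half, with $n'$ rows. Condition on the first half and on $\mathbf X^p$, and assume (2) for these data. Gaussian regression gives
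$$\mathbf X^3=\mathbf X^p\Sigma_{pp}^{-1}\Gamma+Z\,\Xi^{1/2},\qquad\Xi=\operatorname{Cov}(X^3\mid X^p),$$
where $Z$ is standard normal and independent of the conditioning. Hence
$$\hat\Gamma'=M'M_3^T+\frac1{n'}(\mathbf X^p)^TZ\,\Xi^{1/2},\qquad M'=\hat\Sigma'_{pp}\Sigma_{pp}^{-1}M_p=M_p+O(\tau).$$
So $\hat A=[\hat\Gamma',J\hat\Gamma']$ has the form in Lemma 4, with $\sigma=C/\sqrt n$ and
$$A=[M',JM']\operatorname{diag}(M_3^T,M_3^T).$$

Put $Q=P_{K_p}JM_p$ and $A_*=[M_pM_3^T,\ QM_3^T]$. By Lemmas 1 and 2, the matrix $[M_p,Q]$ has a bounded inverse and is within $C\tau$ of $[M',JM']$. Therefore
$$A=(I+E)A_*,\qquad\|E\|\le C\tau.$$
The two halves of $A_*$ have orthogonal ranges, and the $l$th smallest singular value of each is at least $c\omega_l$.

**The additive error.** The last two facts give
$$\|G_u(A)\|_F^2\le C\sum_{l=1}^k\frac1{\omega_l^2+u^2}\le Ck\int_0^\infty\frac{dx}{x^{2\gamma}+u^2}\le g(u):=C_2\,k\,u^{1/\gamma-2}.$$
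At the points $u_m=2^ms$, $m\ge0$, we have
$$u_m^2g(u_m)=C_2(r+1)2^{m/\gamma},\qquad\sigma^2g(u_m)\le CC_2\,\varepsilon_j\,2^{-m(2-1/\gamma)}.$$
Choose $C_2$ large, and then the bound on $\varepsilon_j$ small. The conclusion of Lemma 4 then holds at every $u_m$ with probability at least $0.98$. Integrating over the intervals $[u_m,2u_m]$ gives
$$\|\phi_s(\hat A)-\phi_s(A)\|\le C\sum_m\sigma\sqrt{g(u_m)}\le C\sqrt{\varepsilon_j}.\tag{6}$$

**The multiplicative error.** With $E'=E(I+E)^{-1}$,
$$\mathcal H(A)-\mathcal H(A_*)=\operatorname{diag}(E,0)\,\mathcal H(A_*)+\mathcal H(A)\operatorname{diag}(E'^T,0).$$
Since $\|\mathcal HG_u\|\le\min(1,C/u)$ for both matrices, the resolvent identity gives $\|G_u(A)-G_u(A_*)\|\le C\tau\min(u^{-1},u^{-2})$. Hence
$$\|\phi_s(A)-\phi_s(A_*)\|\le C\tau\Big(1+\log\frac1s\Big)\le C\tau s^{1/(2\gamma)-1}\le C\sqrt{\varepsilon_j}.\tag{7}$$

**One pair.** The matrix $A_*^TA_*$ is block diagonal. So the last $k$ columns of $\phi_s(A_*)$ are obtained from $QM_3^T$ by applying $\arctan(\cdot/s)$ to its singular values. Their range lies in $K_p$, and at least $k-r$ of their singular values exceed a constant. By (6) and (7),
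$$\|P_{S_p}B_p\|\le C\sqrt{\varepsilon_j}.\tag{8}$$
With probability at least $0.9$, this holds for all three pairs together with (2).

**Combining the pairs.** By (8), each $B_p$ is within $C\sqrt{\varepsilon_j}$ of a matrix with orthonormal columns in $K_p$. Complete these three matrices to orthonormal bases of the $K_p$, pad them with zeros, and place them side by side. By Lemma 1(b), the result has $2k$ singular values at least $c$. Removing the $3r$ added columns leaves at least $2k-3r$ such values, by interlacing.

The same holds, with a smaller constant, for $[B_{12},B_{13},B_{23}]$. So $N$ equals this matrix times a matrix of bounded norm, and (8) gives $\|M^TN\|\le C\sqrt{\varepsilon_j}$. Finally,
$$(\Sigma U)^\perp=\Sigma^{-1}\hat\Sigma\operatorname{col}N,\qquad\|\Sigma^{-1}\hat\Sigma-I\|\le C\tau.$$
Now (1) gives $\operatorname{Loss}(U)\le C\varepsilon_j$. ∎

## 4 The Model of the Simulations

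The experiments in [1] use square random loadings and isotropic noise. The law of the loadings is not specified there. We take all entries of $M_1,M_2,M_3$ to be independent $N(0,1/k)$, which keeps the signal to noise ratio bounded as $k$ grows. We take $\Psi_i=\psi_iI$ with fixed $\psi_i>0$. Constants in this section depend only on the $\psi_i$.

**Lemma 5.** There is a constant $\kappa$ such that, with probability at least $0.99$, the model lies in $\mathcal P(\kappa,1)$ and $s_l(M_i)\le\kappa l/k$ for all $i,l$.

*Proof.* Szarek [13] proved that $\mathbb P(s_l(M_i)\le tl/k)\le(Ct)^{l^2}$ for $t>0$. Wei [14] proved that $\mathbb P(s_l(M_i)>Ctl/k)\le e^{-ctl}$ for $t>1$. Union bounds over $l$ give all the claims except Assumption 3, with any desired constant probability.

By the standard bounds for rectangular Gaussian matrices, we may also assume $\|M_i\|\le C_3$ and $s_1(M_p)\ge1/C_3$ for all $i,p$, where $C_3\ge1$. Consider the unit sphere of the $2k$ dimensional space $\{g_1+g_2+g_3=0\}$. Put $q(g)=(\sum\|M_ig_i\|^2)^{1/2}$ and $\eta=1/(4C_3^2)$.

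If $\|g_1\|\le\eta$, then $\|g_2\|\ge1/2$ and $q(g)\ge\|M_{23}g_2\|-C_3\eta\ge1/(4C_3)$. The same bound holds if $g_2$ or $g_3$ is small.

The rest of the sphere has a $t$-net of size at most $(3/t)^{2k}$. At each net point, independence of the three views gives $\mathbb P(q(g)\le2C_3t)\le(Ct)^{3k}$. The union of these events has probability at most $(C't)^k$. Outside it, $q\ge C_3t$ on this part of the sphere, because $q$ is $C_3$-Lipschitz. Take $t$ to be a small constant. ∎

Theorems 1 and 2 therefore apply at a typical draw, with $\varepsilon_j=k^2/(n(j+1))$.

We compare this with the algorithm of [1]. Its two CCA steps compute the kernel of $[\hat\Sigma_{12},\hat\Sigma_{13}]$ in views $2,3$ and the kernel of $[\hat\Sigma_{31},\hat\Sigma_{32}]$ in views $1,2$. Its output $U_{\rm LF}$ is the $\hat\Sigma$-orthogonal complement of their sum. So, almost surely,
$$\hat\Sigma U_{\rm LF}=\big\{\big(\hat\Sigma_{13}\hat\Sigma_{23}^{-1}\hat\Sigma_{21}w;\ \hat\Sigma_{21}w;\ \hat\Sigma_{31}w\big):w\in\mathbb R^k\big\}.\tag{9}$$

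**Theorem 3.** If $k\ge C$ and $n\ge Ck$, then with probability at least $0.9$ over the loadings and the sample,
$$\operatorname{Loss}(U_{\rm LF})\ge c\min(1,k^4/n).$$

*Proof.* We use the event of Lemma 5, the event (2) for the joint vector $(H;X)$, and three further events described below. Each fails with probability at most $0.01$.

Let $w$ be a unit vector, depending only on $M_1$, with $\|M_1^Tw\|=s_1(M_1)\le\kappa/k$. Let $x$ be the corresponding vector in (9). Then $\|x_{23}\|\le C(1/k+\tau)$.

Put $\Lambda=M_1M_{23}^+=[\Lambda_2,\Lambda_3]$. Its norm is bounded, and $y_1=\Lambda y_{23}$ for every $y\in S$. Define
$$\rho=\|x_1-\Lambda x_{23}\|=\|Dx_2-\Lambda_3x_3\|,\qquad D=\hat\Sigma_{13}\hat\Sigma_{23}^{-1}-\Lambda_2.$$
Then $\operatorname{dist}(x,S)\ge c\rho$ and $\|x\|\le\rho+C\|x_{23}\|$. Hence
$$\frac{\operatorname{dist}(x,S)}{\|x\|}\ge c\min\Big(1,\frac{\rho}{1/k+\tau}\Big).\tag{10}$$

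**The matrix $D$ is large.** Condition on $M_1,M_3$ and the data matrices $\mathbf H,\mathbf X^1,\mathbf X^3$. The rows of $\hat\Sigma_{23}$ are then independent $N(0,\Theta^2/k)$, where $\Theta\succ0$ is given by
$$\Theta^2=R^TR+\psi_2\tau^2\hat\Sigma_{33},\qquad R=\mathbf H^T\mathbf X^3/n.$$
Thus $\hat\Sigma_{23}=W\Theta$, where $W$ has independent $N(0,1/k)$ entries and is independent of the conditioning. On our events $\|\Theta\|\le C$.

Each of $M_1,M_3$ has at least $3k/4$ singular values above a constant. So $M_1M_3^T$ has at least $k/2$ such values, and the same is true of $\hat\Sigma_{13}$ and of $\hat\Sigma_{13}\Theta^{-1}$.

Let $v$ be the weakest right singular vector of $W$. Up to sign it is uniform on the sphere. For large $k$, with probability at least $0.99$, its projection on the top $\lceil k/2\rceil$ right singular vectors of $\hat\Sigma_{13}\Theta^{-1}$ has norm at least $1/2$. Also $s_1(W)\le C/k$ with probability at least $0.99$. For large $k$ it follows that
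$$\|D\|\ge\frac{\|\hat\Sigma_{13}\Theta^{-1}v\|}{s_1(W)}-\|\Lambda_2\|\ge ck.$$

**The matrix $D$ acts on independent noise.** Now condition instead on $M,\mathbf X^2,\mathbf X^3$ and $\hat\Sigma_{31}$. This fixes $D$ and $x_3$. Let $\Pi$ be the projection in $\mathbb R^n$ on $(\operatorname{col}\mathbf X^3)^\perp$.

Given $M,\mathbf X^2,\mathbf X^3$, the rows of $\mathbf X^1$ are independent Gaussian vectors with a common covariance $\Xi_1\succeq\psi_1I$. Hence $\Pi\mathbf X^1$ is conditionally independent of $\hat\Sigma_{31}$. So $x_2=(\mathbf X^2)^T\mathbf X^1w/n$ is conditionally Gaussian, with covariance
$$\frac{w^T\Xi_1w}{n}\Big(\hat\Sigma_{22}-\hat\Sigma_{23}\hat\Sigma_{33}^{-1}\hat\Sigma_{32}\Big).$$
This is at least $(c/n)I$ when (2) holds for views 2 and 3. The component of $Dx_2-\Lambda_3x_3$ along the top left singular vector of $D$ is then normal, with standard deviation at least $c\|D\|/\sqrt n$. With conditional probability at least $0.99$, therefore, $\rho\ge c'\|D\|/\sqrt n$.

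**Conclusion.** We have $\rho\ge ck/\sqrt n$. By (10), the sine of the largest principal angle between the $k$ dimensional spaces $\hat\Sigma U_{\rm LF}$ and $S$ is at least $c\min(1,k^2/\sqrt n)$. Replacing $\hat\Sigma$ by $\Sigma$ changes this sine by at most $C\tau$. That is less than half of the bound once $k$ and $n/k$ are large. Apply (1). ∎

**Remark 1.** Theorem 1 is a local minimax statement. The estimator must work on small perturbations of the drawn model, including perturbations of the noise covariances, all of which are allowed in [1]. It does not bound an estimator that is told the noise is isotropic. Theorems 2 and 3 compare the two algorithms on the drawn model itself.

## 5 Summary

For views with spectrum $(l/k)^\gamma$, $\gamma>1/2$, the minimax loss of $k+j$ unsupervised features is of order $\min\{1,k^{2\gamma}/(n(j+1)^{2\gamma-1})\}$, for $j$ up to a constant fraction of $k$. With Gaussian loadings, the sample size of three view weighting can be improved from at least order $k^4$ to order $k^2$, and no further in the minimax sense. Using fewer samples requires more features. Any fixed percentage of spare features brings the sample size down to order $k$.

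## References

[1] Y. Lu and D. P. Foster. Optimal weighting of multi-view data with low dimensional hidden states. arXiv:1209.5477, 2012.

[2] D. P. Foster, S. M. Kakade and T. Zhang. Multi-view dimensionality reduction via canonical correlation analysis. Technical report, TTI-Chicago, 2008.

[3] A. Anandkumar, D. Hsu and S. M. Kakade. A method of moments for mixture models and hidden Markov models. *COLT*, 2012.

[4] G. Stanton, D. Ramírez, I. Santamaria, L. Scharf and H. Wang. Multi-channel factor analysis: identifiability and asymptotics. arXiv:2407.18896, 2024.

[5] A. Zhang, T. T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. arXiv:1810.08316, 2018.

[6] Y. Zhou and Y. Chen. Deflated HeteroPCA: overcoming the curse of ill-conditioning in heteroskedastic PCA. arXiv:2303.06198, 2023.

[7] X. Song, Y. Yang and C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.

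[8] R. Mathias. Perturbation bounds for the polar decomposition. *SIAM J. Matrix Anal. Appl.* 14, 1993.

[9] P. von Soosten and S. Warzel. Non-ergodic delocalization in the Rosenzweig–Porter model. *Lett. Math. Phys.* 109, 2019.

[10] O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.

[11] N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.

[12] P.-Å. Wedin. Perturbation theory for pseudo-inverses. *BIT* 13, 1973.

[13] S. J. Szarek. Condition numbers of random matrices. *J. Complexity* 7, 1991.

[14] F. Wei. Upper bound for intermediate singular values of random matrices. *J. Math. Anal. Appl.* 445, 2017.
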